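# Federated Learning of a Mixture of Models with Uncorrected Local Steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hanzely and Richtárik argued that local gradient steps save communication on a personalized objective, in which a penalty $\lambda$ ties the local models together. Their basic method reaches only a neighborhood of the solution. The methods known to keep the saving at high accuracy add a control variate or a proximal term to the local step. We show that such a correction is necessary, and that no server-side optimizer can replace it.

Let each device run unmodified gradient descent for as long as it likes, from a point chosen by the server, and report its whole trajectory. For $L$-smooth and $\mu$-strongly convex losses, the communication complexity is then $\Theta(\sqrt{L/\mu}\log\frac1\varepsilon)$ for every $\lambda>0$, the same as without local steps or personalization. What uncorrected steps do provide is a sublinear rate independent of $L$. We give a schedule with relative error $O(\lambda/(\mu R))$ after $R$ rounds, and prove that this is the best possible rate independent of $L$.

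## 1 Introduction

A federated method can be refined on the devices or on the master. Refinements on the master are attractive because it has ample memory and sees the results of all devices, which can keep running an ordinary training loop. We determine how far this approach can go for personalized models.

### 1.1 The mixture objective

Hanzely and Richtárik (2020) proposed to train one model $x_i\in\mathbb R^d$ per device by minimizing
$$
F(x):=f(x)+\lambda\psi(x),\qquad f(x):=\frac1n\sum_{i=1}^n f_i(x_i),\qquad \psi(x):=\frac1{2n}\sum_{i=1}^n\|x_i-\bar x\|^2, \tag{1}
$$
where $\bar x$ is the average model. Their method, L2GD, alternates at random between local gradient descent (GD) steps and steps towards the average. It uses $\frac{2\lambda}{\lambda+L}\frac L\mu\log\frac1\varepsilon$ communication rounds in expectation. This is at most $\frac{2\lambda}\mu\log\frac1\varepsilon$, however large $L$ is.

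Hanzely et al. (2020) later showed that the optimal complexity of (1), for $\lambda\ge\mu$, is of order $\sqrt{\min\{\lambda,L\}/\mu}\,\log\frac1\varepsilon$. These results support the view that personalization is what makes local steps useful on heterogeneous data.

### 1.2 An issue with the current theory

The guarantee for L2GD holds only up to a neighborhood of the solution, whose size grows with the heterogeneity. The methods that remove the neighborhood and keep the saving all change the local step. L2SGD+ and AL2SGD+ add control variates, and APGD1 adds a proximal term. It is therefore unclear whether the saving comes from the local steps or from their correction.

> *If devices only ever run GD on their own losses, while the master may do whatever it likes, how much communication does problem (1) require?*

## 2 Contributions

We call such methods *plain*. The table compares them with corrected methods for $\lambda\ge\mu$, $L\ge2\mu$ and small $\varepsilon$. Here $\Delta:=\min F-\min f$.

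| Goal | Rounds with correction (known) | Rounds without correction (this paper) |
|---|---|---|
| Shrink the squared distance to the solution by a factor $\varepsilon$ | $O\big(\sqrt{\min\{\lambda,L\}/\mu}\,\log\frac1\varepsilon\big)$ | $\Theta\big(\sqrt{L/\mu}\,\log\frac1\varepsilon\big)$ |
| Reach $F-\min F\le\varepsilon\Delta$, in the worst case over $L$ | $O\big(\sqrt{\lambda/\mu}\,\log\frac{\lambda}{\mu\varepsilon}\big)$ | $\Theta\big(\frac{\lambda}{\mu\varepsilon}\big)$ |

⋄ **Personalization alone does not improve the linear rate.** For plain methods, we raise the lower bound of Hanzely et al. (2020) from $\sqrt{\min\{\lambda,L\}/\mu}$ to $\sqrt{L/\mu}$ (Thm. 4.1). A method without local steps attains it. Even when started at the pure local models, a plain method needs $\Omega(\sqrt{L/\mu})$ rounds to halve their suboptimality (Cor. 5.4).

⋄ **What plain local steps do achieve.** A deterministic schedule of the two moves of L2GD has error at most $\frac{4\lambda}{\mu(R+1)}\Delta$ after $R$ rounds (Thm. 5.1). Its analysis combines standard ideas: incremental proximal steps (Bertsekas, 2011), weighted averaging (Lacoste-Julien et al., 2012) and multiplicative loss bounds (Cesa-Bianchi et al., 1996).

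⋄ **No master does better uniformly in $L$.** Our main lower bound (Thm. 5.3) shows that server momentum, extrapolation and memory can improve neither the factor $\lambda/\mu$ nor the rate $1/R$. For masters that preserve the average, as that of L2GD does, the rate is already optimal when $\lambda\le\mu R\le L/12$ (Thm. 5.5).

⋄ **Lower bounds for a whole class of methods.** Known lower bounds that capture client drift concern specific update rules for the non-personalized problem (Karimireddy et al., 2020; Woodworth et al., 2020; Glasgow et al., 2022; Patel et al., 2024, 2026). Charles and Konečný (2021) and Wang (2026) quantify the bias of the fixed points of local methods. These results leave open whether a better master could undo the drift, and we show that it cannot. Our constructions borrow Nesterov's (2004) chain, the max-type functions and resisting oracle of Nemirovski and Yudin (1983), dead zones (Woodworth and Srebro, 2016) and an outer wall (cf. Bubeck et al., 2019). The new ingredient is a loss on which an *arbitrarily long* GD run uncovers only one or two new directions.

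## 3 Plain Local Methods

**Assumption 3.1.** Every $f_i:\mathbb R^d\to\mathbb R$ is $L$-smooth and $\mu$-strongly convex, with $L>\mu>0$.

We write $\kappa:=L/\mu$, let $x(\lambda)$ be the minimizer of (1), and put $F^\star:=F(x(\lambda))$. Thus $x(0)$ consists of the pure local models, and
$$\Delta=F^\star-f(x(0))$$
is the cost of tying them together. It never exceeds the gap between the loss of the best global model and that of the pure local models.

**Definition 3.2.** A *plain method* is given $n,d,\lambda,\mu,L$ and an initial point $x^0\in\mathbb R^{nd}$. Each round has three parts.

1. The master sends each device its own starting point, which may depend on all earlier reports.
2. Device $i$ takes steps $x\leftarrow x-\gamma\nabla f_i(x)$. The stepsizes $\gamma\in[0,1/\mu]$ and the number of steps may be chosen adaptively, and the run may be infinite.
3. The device reports all its iterates, with their losses and gradients.

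After $R$ rounds, the master outputs any point $\hat x\in\mathbb R^{nd}$.

With exact gradients, this class contains L2GD and FedAvg (McMahan et al., 2017). It also contains their variants with server optimizers (Reddi et al., 2021), displaced starting points (Dandi et al., 2022) or Richardson–Romberg extrapolation (Mangold et al., 2024). It does not contain L2SGD+, APGD1, SCAFFOLD (Karimireddy et al., 2020) or ProxSkip (Mishchenko et al., 2022).

We call a plain method *admissible* if at least one of the following holds:

- it is deterministic;
- its starting points and outputs lie in the span of the $x_i^0$ and the gradients reported so far.

The second condition is a span assumption of the kind used by Hanzely et al. (2020). It allows randomization, and our bounds then hold for every outcome of the coin tosses. In all lower bounds $n$ is any even number, and in Thms. 4.1 and 5.3 the dimension is sufficiently large in terms of the other parameters.

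**Remark 3.3 (quadratics need no correction).** Let $f_i$ be quadratic, and let $y^0,y^1,\dots$ be a GD run with stepsize $1/L$. Put $p=\frac{\lambda}{L+\lambda}$, which is the optimal probability in L2GD. Summing a geometric series in each eigendirection gives
$$\sum_{k\ge0}p(1-p)^ky^k=\operatorname{prox}_{f_i/\lambda}(y^0).$$
This observation is due to Neu and Rosasco (2018); see also Wu et al. (2020). On quadratics, a plain method can therefore simulate APGD1. The quadratic instances of earlier lower bounds cannot yield our results.

## 4 The Linear Rate of Plain Methods

Our first bound does not depend on $\lambda$.

**Theorem 4.1.** Let $L>\mu>0$, $\lambda>0$ and $R\ge1$. For every admissible plain method, there are losses satisfying Assumption 3.1 and an initial point $x^0\ne x(\lambda)$ such that, after $R$ rounds,
$$
\|\hat x-x(\lambda)\|^2\ \ge\ \frac12\left(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\right)^{2R}\|x^0-x(\lambda)\|^2 .
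$$
In particular, shrinking the squared distance by a factor $\varepsilon$ takes at least $\frac{\sqrt\kappa-1}{4}\log\frac1{2\varepsilon}$ rounds.

The bound is tight. The master can run restarted FISTA (Beck and Teboulle, 2009), with $f$ as the smooth part and $\lambda\psi$ as the proximal part. This uses one gradient per device per round and halves the squared distance every $O(\sqrt\kappa)$ rounds.

The proof uses the fact that local gradients do not vanish at $x(\lambda)$, where they are balanced by the penalty. A device that ignores the penalty is carried away from the solution. We hide all useful information in a ball around the solution, and make the drift strong enough that a run leaves the ball before it uncovers a second new coordinate.

## 5 Annealed Local GD

Thm. 4.1 measures the error against the initial distance. We now measure it against $\Delta$. On this scale, plain local steps do remove the dependence on $L$.

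### 5.1 Algorithm

The method shortens the local runs and weakens the averaging over time.

**Algorithm 1: Annealed Local GD**

**Input:** any $x^0\in\mathbb R^{nd}$. For $r=1,\dots,R$:

1. Each device runs GD from $x_i^{r-1}$ and obtains $y_i^r$.
   - If $r=1$, it runs to convergence with stepsize $1/L$.
   - If $r\ge2$, it takes $H_r=\lceil\kappa\log\frac{r+1}{r-1}\rceil$ steps, with the stepsize $\gamma_r$ defined by $(1-\gamma_r\mu)^{H_r}=\frac{r-1}{r+1}$.
2. The master sets $x_i^r=(1-\theta_r)y_i^r+\theta_r\bar y^r$, where $\theta_r=\frac{2\lambda}{2\lambda+\mu(r+1)}$.

**Output:** $\hat x=\frac{2}{R(R+1)}\sum_{r=1}^R r\,y^r$.

Each device sends and receives one vector per round.

### 5.2 Convergence theory

**Theorem 5.1.** Under Assumption 3.1, for all $\lambda>0$ and $R\ge1$, Algorithm 1 satisfies
$$F(\hat x)-F^\star\le\frac{4\lambda}{\mu(R+1)}\,\Delta .$$

**Remark 5.2.** Rounds $2,\dots,R$ use at most $R+2\kappa\log R$ local steps in total. The first run may be stopped after $H$ steps, provided $\delta:=(1-1/\kappa)^H\le\frac12$ and we take $\theta_1=\frac{\lambda(1-\delta)}{\lambda(1-\delta)+\mu}$. This adds at most $\delta\,\frac{\mu+\lambda}{n}\|x^0-x(\lambda)\|^2$ to the bound.

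### 5.3 Optimality among all plain methods

The next theorem has a free parameter $\nu$, which trades the strength of the bound against the size of $L$.

**Theorem 5.3.** Let $\lambda,\mu>0$, $R\ge1$ and $0<\nu\le\frac14$. Put $K:=21\mu(R+1)/\nu$, and suppose that
$$L\ge 6(K+\lambda)(1-3\nu)^{-4R}.$$
For every admissible plain method, there are losses satisfying Assumption 3.1, with $\Delta>0$, for which the following holds. Even if the method is given $x^0=x(0)$, its output after $R$ rounds satisfies both
$$
F(\hat x)-F^\star\ge\frac{\lambda}{2K}\,\Delta
\qquad\text{and}\qquad
F(\hat x)-F^\star\ge\frac12\big(F(x(0))-F^\star\big).
$$

We record two choices of $\nu$. The first is $\nu=\frac14$. The second is $\nu=\frac1{24(R+1)}$, for which $(1-3\nu)^{4R}\ge\frac12$.

**Corollary 5.4.** For every admissible plain method started at $x(0)$, the following hold in the worst case.

(i) If $L\ge6\cdot256^R\,(84\mu(R+1)+\lambda)$, then
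$$F(\hat x)-F^\star\ge\frac{\lambda}{168\,\mu(R+1)}\,\Delta.$$

(ii) If $\lambda\le L/24$ and $R+1\le\sqrt\kappa/110$, then at least half of the suboptimality of $x(0)$ remains, and
$$F(\hat x)-F^\star\ge\frac{\lambda}{1008\,\mu(R+1)^2}\,\Delta.$$

*Thus, for every $\lambda$ and $R$, the best guarantee independent of $L$ is $\Theta\big(\frac{\lambda}{\mu R}\big)\Delta$, and the two moves of L2GD suffice to attain it.*

### 5.4 Optimality for moderate $L$

Part (i) uses a condition number exponential in $R$. For methods that resemble L2GD, a linear one is enough.

An *averaging method* is a plain method, possibly randomized, with three further properties:

- all devices use the same sequence of stepsizes, each at most $1/L$;
- the master replaces the current models by arbitrary points with the same average;
- the output is a convex combination of iterates.

This covers L2GD and Algorithm 1. It also covers any adaptive choice of real weights $\theta_r$, including full averaging and reflection about the average.

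**Theorem 5.5.** Let $\lambda>0$ and $1\le R\le\kappa/12$. There are losses on $\mathbb R^2$ satisfying Assumption 3.1, with $\Delta>0$, and a common initial model from which every averaging method has, after $R$ rounds,
$$F(\hat x)-F^\star\ge\frac{\lambda}{576(\lambda+4\mu R)}\,\Delta .$$

For small $\varepsilon$, averaging methods therefore need $\Omega(\min\{\lambda/\varepsilon,L\}/\mu)$ rounds to reach error $\varepsilon\Delta$. Algorithm 1 matches the first term. Proximal GD, which takes one local step per round, matches the second up to a logarithm. So, up to that logarithm, multiple local steps help these methods exactly when $\varepsilon\gg\lambda/L$.

## 6 Possible Extensions

One regime remains open. For arbitrary masters, error $\varepsilon\Delta$ and a fixed intermediate $L$, we do not determine the complexity. Writing $M=\lambda/(\mu\varepsilon)$, our bounds place it between $\sqrt{\min\{M,\kappa\}}$ and $\min\{M,\sqrt\kappa\}$, up to logarithms.

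We also do not treat randomized masters that leave the span, or local solvers with momentum. Some restriction on the local solver is unavoidable, since a device that pulls its iterates back towards the starting point can evaluate a proximal operator.

# Appendix

## A Lemmas and Proofs

### A.1 A common template for the lower bounds

Write points of $\mathbb R^d$ as $(s,v)$, where $s$ is the coordinate along a unit vector $e_0$, and let $\tau_i:=(-1)^i$. Given an $L$-smooth, $\mu$-strongly convex function $g$ and a number $b$, we set
$$f_i(s,v):=g(b-\tau_is,\ v). \tag{2}$$
We denote the first argument of $g$ by $\sigma$. The change of variables is an isometry, so a GD run on $f_i$ is a GD run on $g$.

The optimality condition for (1) is $\nabla f_i(x_i)+\lambda(x_i-\bar x)=0$ for all $i$. Since $\sum_i\tau_i=0$, it gives
$$\nabla g(0,v)=\lambda b\,e_0\quad\Longrightarrow\quad x_i(\lambda)=(\tau_ib,\ v)\ \text{ for all } i. \tag{3}$$

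Let $\operatorname{span}(e_0)=E_0\subset E_1\subset\dots\subset E_R$ be subspaces. Let $Z$ be a subspace of dimension $n(R+1)$ orthogonal to $E_R$. We say that $g$ is *slowly revealing* if the following holds for $1\le r\le R$. Every GD run on $g$ with stepsizes in $[0,1/\mu]$ that starts at a point $x\in E_{r-1}+Z$ has all its iterates and gradients in $E_r+\operatorname{span}(x)$.

**Lemma A.1.** Let $g$ be slowly revealing, and let $x_i^0\in E_0$ for all $i$. For every admissible plain method there is an orthogonal matrix $U$, with $Ue_0=e_0$, such that on the losses $f_i\circ U^\top$ the output after $R$ rounds satisfies $U^\top\hat x_i\in E_R+Z$ for all $i$.

*Proof.* Under the span condition, take $U=I$. By induction, all gradients reported in the first $r$ rounds lie in $E_r$, and the claim follows.

For a deterministic method, fix subspaces $\{0\}=Z_0\subset Z_1\subset\dots\subset Z_{R+1}=Z$ with $\dim Z_r=nr$. We define $U$ in stages. Suppose that it is defined as an isometry on $E_{r-1}+Z_{r-1}$, and that the first $r-1$ rounds are the same for all its orthogonal extensions. Then the $n$ starting points of round $r$ are determined.

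Extend $U$ isometrically to $E_{r-1}+Z_r$ so that its range contains these points. This is possible because $n$ dimensions are added. Then extend it to $E_r+Z_r$ in any isometric way.

For every orthogonal extension, the runs of round $r$ are the images under $U$ of runs on $f_i$ started in $E_{r-1}+Z_r$. Their iterates and gradients lie in $E_r+Z_r$, where $U$ is already fixed. Hence round $r$ is also the same for all extensions.

After round $R$, use the last $n$ dimensions of $Z$ to bring the outputs into the range, and complete $U$ arbitrarily. ∎

A common rotation preserves $\psi$, Assumption 3.1 and all the quantities in our theorems. Once $g$ is shown to be slowly revealing, we may therefore assume that $\hat x_i\in E_R+Z$.

### A.2 Proof of Theorem 4.1

Let $q:=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}$. We use coordinates $x=(\sigma,w,z)\in\mathbb R\times\mathbb R^N\times Z$, and let $E_r$ be spanned by the coordinates $\sigma,w_1,\dots,w_r$.

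**The chain.** For $c\ge0$, define $\chi$ by $\chi(0)=0$ and $\chi'(t)=\min\{(t-c)_+,1\}$. For $a>0$, put
$$\phi(w):=\frac a4\sum_{j=1}^N\chi(w_{j-1}-w_j),\qquad w_0:=1 .$$
This function is convex, nonnegative and $a$-smooth. With $\Lambda:=a\sqrt N$, it is $\Lambda$-Lipschitz and satisfies $\phi(0)\le\Lambda$. Moreover, for $r\ge1$,
$$w_r\le c\ \text{ and }\ w_j=0\ \text{ for all } j>r\quad\Longrightarrow\quad\partial_j\phi(w)=0\ \text{ for all } j>r. \tag{4}$$

Let $w^\star$ minimize $\phi+\frac\mu2\|\cdot\|^2$. For $c=0$ and $a=L-\mu$, we have
$$w^\star_j=\frac{q^j+q^{2N+1-j}}{1+q^{2N+1}}.$$
Indeed, the differences $w_{j-1}-w_j$ of this sequence lie in $[0,1]$, and it solves $\frac a4(2w_j-w_{j-1}-w_{j+1})+\mu w_j=0$ with $w_{N+1}=w_N$. Hence $\sum_{j>R}(w_j^\star)^2/\|w^\star\|^2\to q^{2R}$ as $N\to\infty$.

By strong convexity, $w^\star$ depends continuously on $(a,c)$. We can therefore fix $N>R$, $a<L-\mu$ and $c>0$ such that $w^\star\neq0$ and
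$$\sum_{j>R}(w^\star_j)^2\ge\tfrac12q^{2R}\|w^\star\|^2. \tag{5}$$

**The wall.** Choose $B\ge\max\{1,\|w^\star\|\}$ with $11\Lambda/B\le L-\mu-a$. Define
$$m(x):=2\Lambda\sqrt{B^2+\|x\|^2}-3\Lambda B,\qquad h(x):=\max_{0\le\pi\le1}\Big\{(1-\pi)\phi(w)+\pi m(x)-\tfrac{\Lambda B}2\pi^2\Big\}.$$
The function $h$ is convex, being a maximum of convex functions. The maximizer $\pi(x)$ equals $(m-\phi)/(\Lambda B)$ clipped to $[0,1]$, and
$$\nabla h=(1-\pi)\nabla\phi+\pi\nabla m.$$

The function $m$ is $2\Lambda$-Lipschitz and $(2\Lambda/B)$-smooth, so $\pi$ is $(3/B)$-Lipschitz. It follows that $\|\nabla h\|\le2\Lambda$, and that $h$ is smooth with constant $a+2\Lambda/B+9\Lambda/B\le L-\mu$. We use two further facts.

- If $\|x\|\le B$, then $m<0\le\phi$, so $\pi=0$.
- If $\|x\|\ge5B$, then $m-\phi\ge\Lambda\|x\|-4\Lambda B\ge\Lambda B$, so $\pi=1$.

**The drift.** Choose $G\ge\max\{4\Lambda+10\mu B,\ 40\Lambda B/c\}$, and use (2) with
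$$g(x):=h(x)+\tfrac\mu2\|x\|^2+G\sigma,\qquad b:=G/\lambda .$$
Since $\nabla g(0,w^\star,0)=Ge_0$, (3) gives $x_i(\lambda)=(\tau_ib,w^\star,0)$. We take $x_i^0=(\tau_ib,0,0)$.

**The function $g$ is slowly revealing.** Consider a run $(x^k)$ started in $E_{r-1}+Z$. Call the index $k$ a *visit* if $\|x^k\|<5B$.

The gradient of $g$ is $(1-\pi)\nabla\phi$ plus a combination of $e_0$ and the current point, and the first term vanishes except at visits. By (4) and induction on $k$, it suffices to show that $w_r\le c$ at every visit. At the first visit $k_0$ we have $w_r=0$.

Since $|\partial_\sigma h|\le2\Lambda$ and $G-2\Lambda-5\mu B\ge G/2$, every step satisfies
$$\sigma^++5B\le(1-\gamma\mu)(\sigma+5B)-\gamma G/2 .$$
Once $\sigma\le-5B$, this remains true and there are no further visits. While $\sigma>-5B$, each step lowers $\sigma$ by at least $\gamma G/2$. Hence the stepsizes used between $k_0$ and any later visit sum to at most $20B/G$.

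Every step also satisfies $|w_r^+|\le|w_r|+2\Lambda\gamma$. So $|w_r|\le40\Lambda B/G\le c$ at every visit, as required.

**Conclusion.** By Lemma A.1, every $\hat x_i$ has $w_j=0$ for $j>R$. Thus
$$\|\hat x-x(\lambda)\|^2\ge n\sum_{j>R}(w_j^\star)^2,\qquad\|x^0-x(\lambda)\|^2=n\|w^\star\|^2,$$
and (5) proves the bound. The count of rounds follows from $\log\frac1q\le\frac2{\sqrt\kappa-1}$. ∎

### A.3 Proof of Theorem 5.1 and Remark 5.2

In this proof, $\|x\|_n^2:=\frac1n\sum_i\|x_i\|^2$ and $(\Pi x)_i:=x_i-\bar x$. Then $\Pi$ is an orthogonal projection and $\psi(x)=\frac12\|\Pi x\|_n^2$. Put
$$x^\star:=x(\lambda),\qquad D_r:=\|x^r-x^\star\|_n^2,\qquad t_r:=\frac2{\mu(r+1)}.$$
With this notation, $1-\mu t_r=\frac{r-1}{r+1}$ and $\theta_r=\frac{\lambda t_r}{1+\lambda t_r}$.

**Local steps.** The inequality $1-e^{-s}\le s$ shows that $\gamma_r\le1/L$. For a GD step with $\gamma\le1/L$, the descent lemma and strong convexity give
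$$2\gamma\big(f_i(x^+)-f_i(x_i^\star)\big)\le(1-\gamma\mu)\|x-x_i^\star\|^2-\|x^+-x_i^\star\|^2 .$$
The loss does not increase along the run, so we may replace $f_i(x^+)$ by $f_i(y_i^r)$. Unrolling the recursion, using $\gamma_r\sum_{k<H_r}(1-\gamma_r\mu)^k=t_r$, and averaging over $i$ yields
$$2t_r\big(f(y^r)-f(x^\star)\big)\le(1-\mu t_r)D_{r-1}-\|y^r-x^\star\|_n^2 . \tag{6}$$
For $r=1$, inequality (6) is strong convexity at $y^1=x(0)$.

**Averaging step.** We have $x^r=y^r-\theta_r\Pi y^r$. By Young's inequality,
$$
\begin{aligned}
\|y^r-x^\star\|_n^2-D_r&=\theta_r(2-\theta_r)\|\Pi y^r\|_n^2-2\theta_r\langle\Pi y^r,\Pi x^\star\rangle_n\\
&\ge\theta_r\|\Pi y^r\|_n^2-\frac{\theta_r}{1-\theta_r}\|\Pi x^\star\|_n^2\\
&=2t_r\left(\frac{\lambda\psi(y^r)}{1+\lambda t_r}-\lambda\psi(x^\star)\right).
\end{aligned}
\tag{7}
$$

**Summation.** Let $\mathcal E_r:=f(y^r)+\frac{\lambda\psi(y^r)}{1+\lambda t_r}-F^\star$. Combining (6) and (7) and multiplying by $r(r+1)$ gives
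$$\frac4\mu\,r\,\mathcal E_r\le r(r-1)D_{r-1}-r(r+1)D_r .$$
The right side telescopes, so $\sum_r r\,\mathcal E_r\le0$.

Let $\bar t:=\sum_r rt_r/\sum_r r$, which is at most $\frac4{\mu(R+1)}$. The function $(y,t)\mapsto\psi(y)/(1+\lambda t)$ is jointly convex, so Jensen's inequality gives
$$\big(f(\hat x)-f(x(0))\big)+\frac{\lambda\psi(\hat x)}{1+\lambda\bar t}\le\Delta .$$
The first bracket is nonnegative. Multiplying by $1+\lambda\bar t$ therefore gives $F(\hat x)-f(x(0))\le(1+\lambda\bar t)\Delta$, which proves the theorem.

**The remark.** The count of local steps follows from $\sum_{r=2}^R\log\frac{r+1}{r-1}=\log\frac{R(R+1)}2$.

For a truncated first run, (6) and (7) hold with $t_1=(1-\delta)/\mu$. They give $\mathcal E_1\le\mu\delta D_0-\frac\mu2D_1$, and hence $\sum_r r\,\mathcal E_r\le\mu\delta D_0$. The rest of the argument is unchanged, and $1+\lambda\bar t\le1+\lambda/\mu$. ∎

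### A.4 Proof of Theorem 5.3

The loss is a smoothed maximum of linear forms, ranked by priority. Every form pushes $\sigma$ down, and the forms not yet uncovered are inactive once $\sigma\le0$. The forms come in pairs. The first form of a new pair deflects the run sideways. The deflection raises the second form, which then masks all later pairs until $\sigma\le0$.

**Construction.** Put $N:=R+1$, $\beta:=\sqrt\nu/2$ and $a:=L-\mu$. We use coordinates $x=(\sigma,u_1,v_1,\dots,u_N,v_N,z)$ with $z\in Z$. Let $E_r$ be spanned by $\sigma$ and the first $r$ pairs $(u_k,v_k)$.

Define linear forms and weights by
$$\ell_{2k-1}(x):=\sigma-\beta u_k,\qquad \ell_{2k}(x):=\sigma+\beta(u_k-v_k),\qquad \omega_j:=(1-3\nu)^{-(j-1)} .$$
For $\pi\in\mathbb R^{2N}$, let
$$Q(\pi):=\Big(\sum_j\omega_j\pi_j\Big)^2+\Big(\sum_j\pi_j\Big)^2+\nu\|\pi\|^2 .$$
We use (2) with $b=1$ and
$$h(x):=\max_{\pi\ge0}\Big\{\sum_j\pi_j\ell_j(x)-\frac{Q(\pi)}{2a}\Big\},\qquad g(x):=h(x)+\frac\mu2\|x\|^2 .$$

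**Step 1: smoothness.** The function $h$ is convex and nonnegative. The maximizer $\pi=\pi(x)$ is unique, so $\nabla h(x)=A\pi$, where $A\pi:=\sum_j\pi_j\nabla\ell_j$. For every $\pi\in\mathbb R^{2N}$,
$$\|A\pi\|^2=\Big(\sum_j\pi_j\Big)^2+\beta^2\sum_k\big((\pi_{2k}-\pi_{2k-1})^2+\pi_{2k}^2\big)\le\Big(\sum_j\pi_j\Big)^2+3\beta^2\|\pi\|^2\le Q(\pi).$$
Let $\pi$ and $\pi'$ be the maximizers at $x$ and $x'$. Adding their variational inequalities gives
$$Q(\pi-\pi')\le a\,\langle A(\pi-\pi'),x-x'\rangle.$$
Hence $\|A(\pi-\pi')\|\le a\|x-x'\|$. So $g$ is $L$-smooth and $\mu$-strongly convex.

**Step 2: the priority rule.** We claim that
$$\pi_j>0\quad\Longrightarrow\quad\ell_j>0\ \text{ and }\ \ell_j-\ell_{j'}\ge\nu\ell_j\ \text{ for all } j'<j. \tag{8}$$
Put $T:=\sum_j\omega_j\pi_j$ and $T':=\sum_j\pi_j$, so that $T'\le T$. The optimality conditions are
$$a\ell_j\le\omega_jT+T'+\nu\pi_j,\qquad\text{with equality if }\pi_j>0 .$$
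Suppose $\pi_j>0$. Then $\ell_j>0$. For $j'<j$ we have $\omega_j-\omega_{j'}\ge3\nu\omega_j$ and $\pi_{j'}\le T'\le\omega_jT$. Therefore
$$a(\ell_j-\ell_{j'})\ge3\nu\omega_jT+\nu\pi_j-\nu\pi_{j'}\ge\nu(2\omega_jT+\pi_j)\ge\nu a\ell_j ,$$
which proves (8).

**Step 3: $g$ is slowly revealing.** Consider a run started in $E_{r-1}+Z$, and abbreviate $u=u_r$ and $v=v_r$. We show by induction that every iterate has $u_k=v_k=0$ for all $k>r$, and satisfies at least one of
$$\text{(a) }\ \sigma\le0,\qquad\quad\text{(b) }\ v=0\text{ and }u\ge0,\qquad\quad\text{(c) }\ u-v\ge2\beta\sigma .$$
The starting point satisfies (b).

At such an iterate, $\ell_j=\sigma$ for all $j>2r$. If $\sigma\le0$, then (8) gives $\pi_j=0$ for these $j$. If $\sigma>0$, then (b) or (c) gives $\ell_{2r}\ge\sigma=\ell_j$, and (8) again gives $\pi_j=0$. So the gradient vanishes in all pairs beyond the $r$-th, and those pairs stay zero.

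Put $\rho:=1-\gamma\mu\in[0,1]$, $\alpha:=\gamma\pi_{2r-1}$ and $\alpha':=\gamma\pi_{2r}$. The next iterate satisfies
$$\sigma^+\le\rho\sigma-\alpha-\alpha',\qquad u^+=\rho u+\beta(\alpha-\alpha'),\qquad v^+=\rho v+\beta\alpha' .$$
We check the cases in turn.

- Property (a) persists, because $\sigma^+\le\rho\sigma$.
- Property (c) persists, because $u^+-v^+-2\beta\sigma^+\ge\rho(u-v-2\beta\sigma)+3\beta\alpha$.
- Property (b) persists if $\pi_{2r}=0$.
- In the remaining case, (b) holds, $\sigma>0$ and $\pi_{2r}>0$. Then (8) gives
$$2\beta u=\ell_{2r}-\ell_{2r-1}\ge\nu\ell_{2r}\ge4\beta^2\sigma .$$
So (c) already holds at the current iterate, and it persists.

This completes the induction. The $Z$-component of the gradient is $\mu z$, so $g$ is slowly revealing.

**Step 4: the value of the output.** Since $g\ge0=g(0)$, we have $x_i(0)=\tau_ie_0\in E_0$. It follows that
$$f(x(0))=0,\qquad F(x(0))=\lambda/2,\qquad\Delta=F^\star>0.$$

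By Lemma A.1, every $\hat x_i$ has $u_N=0$, so $\ell_{2N-1}=\sigma$ there. Restrict the maximum defining $h$ to vectors $\pi$ supported on the index $2N-1$. For such vectors, $Q(\pi)\le3\omega_{2N-1}^2\pi_{2N-1}^2$. At the outputs we therefore have
$$g\ge\frac{K'}2\sigma_+^2,\qquad K':=\frac L3(1-3\nu)^{4R}.$$
The hypothesis of the theorem says that $K'\ge2(K+\lambda)$.

Let $s_i$ be the first coordinate of $\hat x_i$, and let $\bar\sigma$ be the mean of $\sigma_i=1-\tau_is_i$. By Cauchy–Schwarz,
$$2\psi(\hat x)\ge\Big(\frac1n\sum_i\tau_i(s_i-\bar s)\Big)^2=(1-\bar\sigma)^2.$$
Together with Jensen's inequality, this gives
$$F(\hat x)\ge\frac{K'}2\bar\sigma_+^2+\frac\lambda2(1-\bar\sigma)^2\ge\frac{\lambda K'}{2(K'+\lambda)} . \tag{9}$$

**Step 5: the optimal value.** For $\sigma\in\mathbb R$, give device $i$ the point with $s_i=\tau_i(1-\sigma)$, $z=0$, and $u_k=\sigma/\beta$, $v_k=2\sigma/\beta$ for all $k$. All the forms vanish there. Hence $h=0$ and
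$$g=\frac\mu2\Big(1+\frac{20N}\nu\Big)\sigma^2\le\frac K2\sigma^2.$$
At this point $\psi=\frac12(1-\sigma)^2$. Minimizing over $\sigma$ gives
$$F^\star\le\frac{\lambda K}{2(K+\lambda)} . \tag{10}$$

**Step 6: conclusion.** From (9), (10) and $K'\ge2(K+\lambda)$,
$$\frac{F(\hat x)-F^\star}{\Delta}\ge\frac\lambda K\cdot\frac{K'-K}{K'+\lambda}\ge\frac\lambda{2K}.$$
The same three facts give
$$F(x(0))-F(\hat x)\le\frac{\lambda^2}{2(K'+\lambda)}\le\frac12\cdot\frac{\lambda^2}{2(K+\lambda)}\le\frac12\big(F(x(0))-F^\star\big).$$
These are the two claims. ∎

### A.5 Proof of Theorem 5.5

Put $a:=4\mu R$, so that $3a\le L$. On $\mathbb R^2$ with coordinates $(\sigma,\xi)$, write $\eta:=\xi\sqrt{\mu/a}$ and define
$$g(\sigma,\xi):=\frac a2\Big[(\sigma+1)^2+(\sigma-\eta)_+^2+(-\sigma-\eta)_+^2+\eta^2\Big].$$
This function is continuously differentiable and piecewise quadratic. Its Hessian in $(\sigma,\xi)$ lies between $\operatorname{diag}(a,\mu)$ and $\operatorname{diag}(3a,3\mu)$, so Assumption 3.1 holds.

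Use (2) with $b=a/\lambda$. Since $\nabla g(0,0)=ae_0$, (3) gives $x_i(\lambda)=(\tau_ib,0)$. As $g\ge0$, we have
$$0<\Delta\le F^\star=\frac a2\Big(1+\frac a\lambda\Big).$$
All devices start at the point with $s=0$ and $\eta=\frac1{12}$.

**A run spends little time near $\sigma=0$.** A local step gives $\sigma^+=\sigma-\gamma aD(\sigma)$, where
$$D(\sigma):=1+\sigma+(\sigma-\eta)_+-(-\sigma-\eta)_+ .$$
For every $\eta$, the function $D$ is nondecreasing and 3-Lipschitz, with $D(0)=1$. So a step from $\sigma\ge-\frac16$ lowers $\sigma$ by at least $\gamma a/2$. Since $3\gamma a\le1$, the map $\sigma\mapsto\sigma^+$ is nondecreasing, and hence a run never leaves the set $\{\sigma\le-\frac16\}$.

Consider the steps of one run that are taken from points with $|\sigma|<\frac16$. Apart from the last one, their stepsizes sum to at most $\frac2{3a}$. Including the last one, they sum to at most $\frac2{3a}+\frac1L\le\frac1a$.

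**All other steps hold $\eta$ up.** A local step gives
$$\eta^+=\eta+\gamma\mu\big[(\sigma-\eta)_++(-\sigma-\eta)_+-\eta\big]\ge(1-2\gamma\mu)\eta+\gamma\mu|\sigma|.$$
Therefore
$$\eta^+-\tfrac1{12}\ge(1-2\gamma\mu)\big(\eta-\tfrac1{12}\big)-\tfrac{\gamma\mu}6\,\mathbf 1\big[|\sigma|<\tfrac16\big].$$
The devices share their stepsizes, so we can average this inequality over them. The master does not change the average $\bar\eta$, and $1-2\gamma\mu\in[0,1]$. Throughout the first $R$ rounds we thus have
$$\bar\eta\ge\frac1{12}-\frac{\mu R}{6a}=\frac1{24}.$$

The same bound holds for any convex combination of iterates. The solution $x(\lambda)$ has $\xi=0$ on every device, so strong convexity gives
$$F(\hat x)-F^\star\ge\frac\mu2\bar\xi^{\,2}=\frac a2\bar\eta^{\,2}\ge\frac{a}{2\cdot576}\ge\frac{\lambda}{576(\lambda+a)}\,\Delta .\qquad∎$$
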